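# Sharp lower bounds for an ecological niche SPDE with an unknown mixture of Lévy flights

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how accurately the dispersal coefficients in the niche equation of Baltazar-Larios, Delgado-Vences and Peralta can be estimated when the drift also contains an unknown mixture of spectral fractional Laplacians. The mixture has bounded mass and its exponents lie in a known interval. The data are $N$ Fourier modes, started from zero and observed continuously on $[0,T]$, $T\ge1$. In the plane, with exponents in $[0,1/2]$, every estimator of the diffusivity has worst-case error at least of order $T^{-1/3}N^{-\sqrt3/2}$, whereas the parametric rate is $T^{-1/2}N^{-1}$. An explicit estimator attains this bound when $N$ is large in terms of $T$. We prove the corresponding result in every dimension, for every interval lying below the exponent of the term being estimated (and reaching above $1/4$ in dimension one). Under the same assumptions we find the exact minimax exponent when $T$ grows like a power of $N$.

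## 1. Introduction

Animals that search a habitat often combine short steps with occasional long relocations. Dipierro and Valdinoci (Ref. 5) describe such a population by the sum of a classical and a fractional Laplacian. Baltazar-Larios, Delgado-Vences and Peralta (Ref. 2) add a random environment and obtain a stochastic partial differential equation (SPDE) with drift $\theta\Delta-\beta(-\Delta)^{1/2}$. They estimate $\theta$ and $\beta$ by maximum likelihood from $N$ Fourier modes observed on $[0,T]$. In dimension $d$, their rate for $\theta$ is $T^{-1/2}N^{-1/2-1/d}$. They remark that $1/2$ may be replaced by any other given exponent in $(0,1)$.

A population need not fly with a single exponent, and superpositions of fractional Laplacians have been studied in the deterministic theory (Ref. 4). We ask how far the inference of Ref. 2 extends in this direction. We add the operator $\int_{[s_0,s]}(-\Delta)^r\,m(dr)$ to the model, where $m$ is an unknown measure of bounded mass.

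Take $d=2$ and $[s_0,s]=[0,1/2]$, and fix $T$. One might expect to remove the new term at no cost, as one removes finitely many known powers, and keep the rate $N^{-1}$. One might instead expect it to act as a bias, whose relative size at the highest observed frequency is $N^{-1/2}$. The answer lies strictly between these. For $T\ge1$ and $N\ge N_0(T)$, the minimax error for $\theta$ is of order
$$T^{-1/3}N^{-\sqrt3/2},$$
with constants independent of $N$ and $T$. The lower bound holds for all $N$.

Theorem 1 gives both exponents in every dimension. It covers $\theta$ when $s<1$ and $\beta$ when $s<1/2$, with the restriction $s>1/4$ if $d=1$. Theorem 2 gives the exact exponent when $T$ is a power of $N$. Under these restrictions, an interval of unknown exponents costs a power of $N$, however narrow it is.

This paper is organized as follows. Section 2 discusses earlier work and Section 3 fixes the model. In Section 4 we reduce the statistical problem to an extremal problem for exponential sums. Sections 5 and 6 contain the two theorems. Examples are given in Section 7 and final comments in Section 8. The Appendix states the classical results that we use.

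## 2. Bibliographical comments

The spectral approach to parametric inference for SPDEs is developed in Ref. 8 and, for two parameters, in Ref. 12; see Ref. 3 for a survey. Ref. 15 studies the robustness of spectral estimators to misspecified lower-order terms. Ref. 14 gives minimax lower bounds under measurement noise, including bounds for spatially varying coefficients. We know of no earlier minimax result in which the nuisance parameter is a distribution of fractional orders.

The closest statistical questions concern volatility estimation in the presence of jumps. Jacod and Reiß (Ref. 9) find the optimal rate when only a bound on the jump activity is known. Jacod and Todorov (Ref. 10) recover the parametric rate when the small jumps are close to stable. Aït-Sahalia and Jacod (Ref. 1) study finitely many stable components. Our problem, with a continuum of stable components, lies between the structured and unstructured situations. Proposition 3 below is an analogue of the lower bound in Ref. 9.

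Several tools are borrowed. The duality between two-point lower bounds and linear estimators is classical (Ref. 6). Its combination with complex analysis follows an idea used by Polyanskiy, Suresh and Wu for population recovery (Ref. 16). Our estimator of a single mode is a truncated form of the sequential estimator in Ref. 11. The function $\cosh(\ell\sqrt{z^2-a^2})$ is a classical extremal function, familiar from antenna design (Ref. 19). The passage from subharmonic to entire functions is Hörmander's (Ref. 7).

## 3. Stochastic model

Let $\mathcal O\subset\mathbb R^d$ be a bounded connected Lipschitz domain. Let $\lambda_1\le\lambda_2\le\cdots$ be the positive Neumann eigenvalues of $-\Delta$, with orthonormal eigenfunctions $h_k$. We need only the following weak form of Weyl's law with remainder (see Ref. 13): for some $\varpi>0$,
$$\#\{k:\lambda_k\le\lambda\}=\varpi\lambda^{d/2}+O(\lambda^{d/2-1/4}).\tag{3.1}$$
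As in Ref. 2, powers of the Laplacian are spectral: $(-\Delta)^rh_k=\lambda_k^rh_k$, and constants are sent to zero.

Fix $0\le s_0<s<1$ and consider
$$du-\theta\Delta u\,dt+\beta(-\Delta)^{1/2}u\,dt+\int_{[s_0,s]}(-\Delta)^ru\,m(dr)\,dt=\sigma\sum_{k\ge1}\lambda_k^{-\gamma}h_k\,dw_k,\tag{3.2}$$
with Neumann conditions and $u(0,\cdot)\equiv1$. The $w_k$ are independent Brownian motions, and $\sigma>0$, $\gamma\ge0$ are known. For $m=0$ this is the equation of Ref. 2.

The solution is $u=1+\sum_ku_kh_k$, understood in the sense of distributions if necessary. We observe $u_1,\dots,u_N$ on $[0,T]$, with $T\ge1$. After multiplying $u_k$ by the known number $\lambda_k^\gamma/\sigma$, we have
$$du_k=-\mu_ku_k\,dt+dw_k,\qquad u_k(0)=0,\qquad \mu_k=\theta\lambda_k+\beta\lambda_k^{1/2}+\int\lambda_k^r\,m(dr).\tag{3.3}$$

The parameter set $\Theta$ consists of the triples $(\theta,\beta,m)$ with
$$\theta\in[\theta_-,\theta_+],\qquad\beta\in[\beta_-,\beta_+],\qquad m\ge0,\qquad m([s_0,s])\le B,$$
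where $0<\theta_-<\theta_+$, $0\le\beta_-<\beta_+$ and $B>0$.

Write $\vartheta_1=\theta$ and $\vartheta_{1/2}=\beta$. For $q\in\{1/2,1\}$, the minimax risk is
$$R_q(N,T)=\inf_{\widehat\vartheta}\ \sup_\Theta\ \big(\mathbb E(\widehat\vartheta-\vartheta_q)^2\big)^{1/2},$$
the infimum being over all estimators. Our standing assumption is
$$\tfrac12-\tfrac d4<s<q.\tag{H}$$
The first inequality is automatic for $d\ge2$.

We may suppose that $\lambda_1=1$. Indeed, dividing the eigenvalues by $\lambda_1$ rescales $\theta$ and $\beta$ and replaces $m(dr)$ by $\lambda_1^r\,m(dr)$. The new parameter set lies between two sets of the above form. With $K=\theta_++\beta_++B$, we then have
$$\theta_-\lambda_k\le\mu_k\le K\lambda_k .$$

## 4. Statistical inference

**Notation.** Positive constants $c,C$ may depend on $\mathcal O,s_0,s,q$ and $\Theta$, but not on $N$ or $T$. Let $q'$ be the element of $\{1/2,1\}$ different from $q$, and put
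$$\alpha(r)=\frac12+\frac{2r-1}{d},\qquad a_0=\alpha(s_0),\quad a=\alpha(s),\quad b=\alpha(q),\quad b'=\alpha(q'),\quad I=[a_0,a].$$
These numbers lie in $[-2,2]$, and (H) says that $0<a<b$.

Let $y_k=\frac d2\log\lambda_k\ge0$ and $L=y_N$. By (3.1),
$$\#\{k:y_k\le y\}=\varpi e^y+O(e^{y-y/(2d)}),\qquad L=\log N+O(1).\tag{4.1}$$
The reason for this change of variables is the identity
$$\lambda_k^{d/4-1/2}\lambda_k^r=e^{\alpha(r)y_k}.\tag{4.2}$$
For $v\in\mathbb R^N$ set
$$F_v(z)=\sum_{k\le N}v_ke^{zy_k},\qquad |v|^2=\sum_{k\le N}e^{y_k}v_k^2,\qquad \|v\|=\max\Big\{\frac{|v|}{\sqrt T},\ \max_I|F_v|\Big\}.$$
Finally, $z=x+i\xi$, $x_+=\max(x,0)$, $\mathbb H=\{x>0\}$, and $\mathcal Lf(z)=\int f(y)e^{zy}\,dy$.

### 4.1. Estimators for $\theta$ and $\beta$

Our estimators rely on large cancellations between modes, so each $\mu_k$ must be estimated with very little bias. Define
$$H_k=\frac{T}{6K\lambda_k},\qquad t_k=T\wedge\inf\Big\{t:\int_0^tu_k^2=H_k\Big\},\qquad\widehat\mu_k=-\frac1{H_k}\int_0^{t_k}u_k\,du_k .$$

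**Lemma 1.** *The $\widehat\mu_k$ are independent, $|\mathbb E\widehat\mu_k-\mu_k|\le2\mu_ke^{-\mu_kT/4}$, and $\operatorname{Var}\widehat\mu_k\le C\lambda_k/T$.*

*Proof.* Independence is clear. Drop the index $k$, and change the drift coefficient from $\mu$ to $2\mu$ by Girsanov's theorem. Under the new law $\operatorname{Var}u(T)\le1/(4\mu)$, so
$$\mathbb E_\mu\exp\Big(-\frac{3\mu^2}2\int_0^Tu^2\Big)=\mathbb E_{2\mu}\exp\Big(\frac\mu2\big(u(T)^2-T\big)\Big)\le2e^{-\mu T/2}.$$
Since $H\le T/(6\mu)$, Markov's inequality shows that the event $\mathcal A=\{\int_0^Tu^2<H\}$ has probability at most $2e^{-\mu T/4}$. Now
$$\widehat\mu-\mu=-\mu\Big(1-\frac1H\int_0^{t_k}u^2\Big)-\frac1H\int_0^{t_k}u\,dw.$$
The first term is bounded in modulus by $\mu\mathbf 1_{\mathcal A}$. The second is centered, with variance at most $1/H$. The claims follow, since $\mu^2e^{-\mu T/4}\le4\mu/T$. ∎

**Proposition 1.** *If $F_v(b)\ne0$, the estimator*
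$$\widehat\vartheta=\frac1{F_v(b)}\sum_{k\le N}v_k\lambda_k^{d/4-1/2}\,\widehat\mu_k\tag{4.3}$$
*has root mean square error at most $C\big(\|v\|+|F_v(b')|\big)/|F_v(b)|$, uniformly on $\Theta$.*

*Proof.* By (4.2),
$$\sum_kv_k\lambda_k^{d/4-1/2}\mu_k=\vartheta_qF_v(b)+\vartheta_{q'}F_v(b')+\int F_v(\alpha(r))\,m(dr).$$
The last term is at most $B\|v\|$ in modulus. By Lemma 1, the sum in (4.3) has variance at most $C|v|^2/T$. By the Cauchy–Schwarz inequality, its mean differs from the displayed expression by at most
$$C|v|\Big(\sum_k\lambda_ke^{-\theta_-\lambda_kT/2}\Big)^{1/2}\le \frac{C|v|}{\sqrt T}.$$
Here we used $\lambda_kT\ge(\lambda_k+T)/2$. ∎

The next lemma allows us to design the weights in the continuum.

**Lemma 2.** *For each integer $n\ge1$ there are $Y_n$ and $C_n$ with the following property. If $Y\ge Y_n$ and $f\in L^2(\mathbb R)$ is real and supported in $[Y,L-1]$, then some $v\in\mathbb R^N$ satisfies*
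$$|v|\le C_n\|f\|_2,\qquad \max_{[-2,2]}|F_v-\mathcal Lf|\le C_ne^{-nY}\|f\|_2 .$$

*Proof.* Constants in this proof may depend on $n$. Put $n'=4d(n+2)$. Divide each interval $[j,j+1)$ into half-open cells $J$ of length $\eta_j=1/\lceil e^{j/(4d)}\rceil$. Divide each cell into $2n'$ equal parts and keep every second part.

By (4.1), for large $j$ each kept part contains at least $c\eta_je^j$ of the $y_k$, counted with multiplicity. We can therefore choose $n_J\ge c\eta_je^j$ disjoint $n'$-tuples of indices, each tuple having one node $y_k$ in every kept part of $J$. If $J$ meets the support of $f$, these nodes are smaller than $L$, so their indices are at most $N$.

For an index $k$ in a tuple, let $P_k$ be its Lagrange basis polynomial with respect to that tuple. The nodes of a tuple are $\eta_j/(2n')$-separated, so $|P_k|\le C$ on $J$. Set
$$v_k=\frac1{n_J}\int_JfP_k,$$
and set $v_k=0$ for unused indices. Then
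$$\sum_{y_k\in J}e^{y_k}v_k^2\le C\,\frac{e^j\eta_j}{n_J}\int_Jf^2\le C\int_Jf^2,$$
which proves the first bound.

For $|x|\le2$, interpolation of $y\mapsto e^{xy}$ at any of the tuples has error at most $C\eta_j^{n'}e^{2j}\le Ce^{-nj}$ on $J$. Averaging over the tuples gives
$$\Big|\sum_{y_k\in J}v_ke^{xy_k}-\int_Jf(y)e^{xy}\,dy\Big|\le Ce^{-nj}\int_J|f|.$$
Summation over the cells with $j\ge\lfloor Y\rfloor$ proves the second bound. ∎

### 4.2. Information bound

Consider two parameter values, with rates $\mu_k$ and $\mu_k'$. Since $\mathbb Eu_k(t)^2\le1/(2\mu_k)$, Girsanov's theorem bounds the Kullback–Leibler divergence between the observation laws:
$$\mathrm{KL}=\frac12\sum_{k\le N}(\mu_k-\mu_k')^2\,\mathbb E\int_0^Tu_k^2\le\frac{T}{4\theta_-}\sum_{k\le N}\frac{(\mu_k-\mu'_k)^2}{\lambda_k}.\tag{4.4}$$

**Remark 1.** When $m$ is known, the Fisher information for $\vartheta_q$ is of order $T\sum_{k\le N}\lambda_k^{2q-1}\asymp TN^{2b}$. We call $T^{-1/2}N^{-b}$ the *parametric rate*. For $\beta$ it is $(TN)^{-1/2}$, in agreement with Ref. 8. The central limit theorem of Ref. 2 states the faster normalization $\sqrt T N^{1/2+1/d}$ for $\beta$ as well as for $\theta$. By (4.4) and Theorem A.1, no estimator of $\beta$ has that accuracy uniformly, and we do not use that statement.

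**Proposition 2.** *Let $M=\sup\{|F_v(b)|:\|v\|\le1\}$. Then $R_q(N,T)\ge c/(1+M)$.*

*Proof.* The map $v\mapsto(v,F_v\circ\alpha)$ embeds $(\mathbb R^N,\|\cdot\|)$ isometrically into the product of $(\mathbb R^N,T^{-1/2}|\cdot|)$ and $C[s_0,s]$, equipped with the maximum of the two norms. The functional $v\mapsto F_v(b)$ has norm $M$. By the Hahn–Banach and Riesz theorems, there are $g\in\mathbb R^N$ and a signed measure $\nu$ on $[s_0,s]$ such that, for all $v$,
$$F_v(b)=\sum_kv_kg_k+\int F_v(\alpha(r))\,\nu(dr),\qquad\Big(T\sum_ke^{-y_k}g_k^2\Big)^{1/2}+|\nu|([s_0,s])\le M.$$
Taking coordinate vectors for $v$ and using (4.2), we get
$$\lambda_k^q-\int\lambda_k^r\,\nu(dr)=\lambda_k^{1/2-d/4}g_k,\qquad k\le N.$$

Let $\delta=\varepsilon/(1+M)$, let $\nu=\nu^+-\nu^-$ be the Jordan decomposition, and let $\vartheta_q^-$ be the left endpoint of the range of $\vartheta_q$. Compare
$$(\vartheta_q,m)=(\vartheta_q^-+\delta,\ \delta\nu^-)\qquad\text{and}\qquad(\vartheta_q,m)=(\vartheta_q^-,\ \delta\nu^+),$$
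with the same $\vartheta_{q'}$. For a small constant $\varepsilon$, both belong to $\Theta$. Their rates differ by $\delta\lambda_k^{1/2-d/4}g_k$, so (4.4) gives $\mathrm{KL}\le\varepsilon^2/(4\theta_-)$. For $\varepsilon^2\le2\theta_-$, Theorem A.1 completes the proof. ∎

**Lemma 3.** *For every $v\in\mathbb R^N$,*
$$|F_v(z)|\le C\sqrt{L+1}\,|v|\,e^{Lx_+},\qquad\int_{\mathbb R}\frac{|F_v(i\xi)|^2}{1+\xi^2}\,d\xi\le C|v|^2.$$

*Proof.* Let $\Sigma_j=\sum_{j\le y_k<j+1}|v_k|$ for $0\le j\le L$. By (4.1), $\sum_{j\le y_k<j+1}e^{-y_k}\le C$, so $\sum_j\Sigma_j^2\le C|v|^2$. The first bound follows from $|F_v(z)|\le e^{Lx_+}\sum_j\Sigma_j$. The integral equals
$$\pi\sum_{k,l}v_kv_le^{-|y_k-y_l|}\le C\sum_{j,j'}\Sigma_j\Sigma_{j'}e^{-|j-j'|}\le C\sum_j\Sigma_j^2.\qquad∎$$

## 5. Minimax rate of the estimators

For $0\le p_0<p$, let
$$Q(z)=\sqrt{(z^2-p_0^2)(z^2-p^2)}$$
be the branch that is holomorphic off $[-p,-p_0]\cup[p_0,p]$ and asymptotic to $z^2$ at infinity. For $j\in\{0,2\}$ and $z$ in the simply connected domain $\mathbb H\setminus(0,p]$, define
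$$D_j(z)=\int_p^z\frac{t^j\,dt}{Q(t)},\qquad E_j=\int_0^{\pi/2}\frac{(p_0\sin\varphi)^j\,d\varphi}{\sqrt{p^2-p_0^2\sin^2\varphi}},\tag{5.1}$$
with $0^0=1$. We have the following result.

**Theorem 1.** *Assume (H). Take $p_0=(a_0)_+$ and $p=a$ in (5.1), and put*
$$\omega=\frac{D_0(b)}{E_0},\qquad\rho=D_2(b)-E_2\,\omega .$$
*There are constants $c,C$, independent of $N$ and $T$, such that:*

*(i) $R_q(N,T)\ge c\,T^{-\omega/2}N^{-\rho}$ for all $N\ge1$ and $T\ge1$;*

*(ii) for each $T\ge1$ there is $N_0(T)$ such that $R_q(N,T)\le C\,T^{-\omega/2}N^{-\rho}$ for $N\ge N_0(T)$. This bound is achieved by an estimator of the form (4.3).*

*If $a_0\le0$, in particular if $s_0=0$ and $d\le2$, then*
$$\rho=\sqrt{b^2-a^2},\qquad\omega=\frac2\pi\arccos\frac ab.\tag{5.2}$$

We first record the properties of the integrals (5.1).

**Lemma 4.** *Let $0\le p_0<p$ and $\kappa\in\mathbb R$. The function $V_\kappa=\operatorname{Re}(D_2+\kappa D_0)$ extends continuously to $\overline{\mathbb H}\setminus\{0\}$ and is harmonic in $\mathbb H\setminus[p_0,p]$. The difference $V_\kappa-x$ is bounded. Away from the origin,*
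$$V_\kappa=0\ \text{ on }[p_0,p],\qquad V_\kappa=E_2+\kappa E_0\ \text{ on }i\mathbb R.$$
*If $p_0>0$ or $\kappa=0$, the extension is also continuous at the origin. If $E_2+\kappa E_0\ge0$, then $0\le V_\kappa\le x+E_2+\kappa E_0$.*

*Proof.* The derivative of $D_2+\kappa D_0$ is $(z^2+\kappa)/Q(z)=1+O(|z|^{-2})$. Hence $V_\kappa-x$ is bounded near infinity.

On the upper and lower sides of $(p_0,p)$ we have $Q=\pm i|Q|$. The two boundary values of $D_j$ there are thus opposite and purely imaginary.

Suppose that $p_0>0$. Across $(0,p_0)$, $D_j$ jumps by an imaginary constant, so its real part is harmonic there. The function $Q$ is negative on $(0,p_0)$ and on $i\mathbb R$. Consequently $\operatorname{Re}D_j$ is constant on $i\mathbb R$, with value $\int_0^{p_0}t^j|Q(t)|^{-1}dt=E_j$.

If $p_0=0$, then
$$D_2(z)=\sqrt{z^2-p^2},\qquad D_0(z)=\frac1p\arctan\frac{\sqrt{z^2-p^2}}p,\qquad E_2=0,\qquad E_0=\frac\pi{2p}.\tag{5.3}$$
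The square root maps $\mathbb H\setminus(0,p]$ onto $\mathbb H$ and the two sides of the slit onto $(-ip,ip)$. The real part of $\arctan$ is bounded in $\mathbb H$. Its boundary value is $0$ on $(-i,i)$ and $\pi/2$ on the two remaining open rays. This gives the asserted boundary behavior.

The final inequalities follow from Theorem A.2. ∎

*Proof of Theorem 1.* Formula (5.2) follows from (5.3). Put
$$\kappa_0=-E_2/E_0\in[-p_0^2,0],\qquad\Phi=D_2+\kappa_0D_0,\qquad\Psi=D_0/E_0,\qquad S=\tfrac12\log T,$$
and let $V=\operatorname{Re}\Phi$, $W=\operatorname{Re}\Psi$. By Lemma 4, both vanish on the slit $[p_0,p]$, while $V=0$ and $W=1$ on $i\mathbb R$, the origin always being excepted. By Lemma 4 and Theorem A.2,
$$0\le V\le x,\qquad0\le W\le1.$$
Also $\Phi(b)=\rho>0$ and $\Psi(b)=\omega>0$.

*Lower bound.* Let $\|v\|\le1$. Let $\mathcal P\ge0$ be the Poisson integral in $\mathbb H$ of the bounded continuous function $\log^+\big(|F_v(i\xi)|/\sqrt T\big)$. Since $\log^+t\le t^2$, Lemma 3 gives $\mathcal P(b)\le C$.

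The function
$$\log|F_v|-LV-SW-\mathcal P$$
is subharmonic in $\mathbb H\setminus[p_0,p]$. It is bounded above by Lemmas 3 and 4. Except at the origin, its boundary values are nonpositive: on the slit because $|F_v|\le1$ on $I$, and on the axis by the choice of $\mathcal P$. By Theorem A.2 it is nonpositive at $b$. Therefore
$$M\le Ce^{L\rho+S\omega}\le CN^\rho T^{\omega/2},$$
and Proposition 2 proves (i).

*Upper bound.* Fix $T$ and let $N$ be large. Consider
$$G=\cosh(\ell\Phi+S\Psi),$$
where $\ell$ is chosen as follows. If $p_0=0$, take $\ell=L-1$. If $p_0>0$, the jump of $\ell\Phi+S\Psi$ across $(0,p_0)$ is $2i(\ell A+SA')$, where $A'$ is a real constant and
$$A=\int_{p_0}^p\frac{t^2+\kappa_0}{|Q(t)|}\,dt>0.$$
In this case take $\ell\in[L-1-\pi/A,\,L-1]$ with $\ell A+SA'\in\pi\mathbb Z$.

Since $\cosh$ is even and $2\pi i$-periodic, $G$ is continuous across $(0,p]$. By Morera's theorem it is holomorphic in $\mathbb H$. It is real on the positive axis, and
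$$|G(z)|\le\sqrt T\,e^{\ell x}\ \text{ in }\mathbb H,\qquad|G|\le1\ \text{ on }I\cap\mathbb H,\qquad G(b)\ge c\,T^{\omega/2}N^\rho.\tag{5.4}$$

By Theorem A.3, $G(z)(1+z)^{-3}=\mathcal Lg(z)$ for a real function $g$ supported in $(-\infty,\ell]$. Plancherel's theorem gives
$$\|g\|_2+\|g'\|_2+\|g''\|_2\le C\sqrt T .$$

We claim that $g\to0$ weakly in $L^2(\mathbb R)$ as $N\to\infty$. For $\xi\ne0$ we have $\Phi(i\xi)=i\phi(\xi)$, where $\phi$ is real and smooth and
$$\phi'(\xi)=\frac{\xi^2-\kappa_0}{|Q(i\xi)|}>0.$$
The Fourier transform of $g$ is thus a sum of two terms, each equal to $e^{\pm i\ell\phi}$ times a function that is smooth off the origin and independent of $N$. Its integral against any element of $C_c^\infty(\mathbb R\setminus\{0\})$ tends to zero, by integration by parts. Density and the $L^2$ bound prove the claim.

We now remove the low frequencies, which the niche does not provide. Let $Y=Y_1+S$, with $Y_1$ from Lemma 2. Let $\chi$ be a translate of a fixed smooth function, equal to $0$ on $(-\infty,Y]$ and to $1$ on $[Y+1,\infty)$. Put
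$$f=(\chi g)''+b'(\chi g)'.$$
Then $f$ is supported in $[Y,L-1]$, $\|f\|_2\le C\sqrt T$, and $\mathcal Lf(x)=x(x-b')\mathcal L(\chi g)(x)$. In particular $\mathcal Lf(b')=0$. For $x\in[-2,2]$,
$$\mathcal Lf(x)=\mathbf 1_{\{x>0\}}\frac{x(x-b')}{(1+x)^3}G(x)+\int g\,k_x,\qquad k_x(y)=x(x-b')\big(\chi(y)-\mathbf 1_{\{x>0\}}\big)e^{xy}.$$

The functions $k_x$ do not depend on $N$. The map $x\mapsto k_x$ is continuous from $[-2,2]$ into $L^2(\mathbb R)$; at $x=0$ this follows from $\|k_x\|_2=O(|x|^{1/2})$. Its image is compact, so weak convergence gives $\sup_x|\int g\,k_x|\le1$ for all large $N$.

Apply Lemma 2 with $n=1$. The discretization error is at most $Ce^{-Y}\sqrt T\le C$. By (5.4), the resulting vector satisfies
$$\|v\|+|F_v(b')|\le C,\qquad|F_v(b)|\ge c\,T^{\omega/2}N^\rho-C.$$
Proposition 1 proves (ii). ∎

## 6. Long observation times through an obstacle problem

This section treats $T=N^{2\tau+o(1)}$ with $\tau\ge0$. We first define the exponent and state the result, and afterward construct the function on which the proof rests.

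For $\kappa\in\mathbb R$ put
$$\zeta_\kappa(x)=\tfrac12\Big(x+\sqrt{x^2+4\kappa_+}\Big),\qquad p_0=\zeta_\kappa(a_0),\qquad p=\zeta_\kappa(a),$$
and use these endpoints in (5.1). Define $\kappa$, and then $\rho(\tau)$, by
$$E_2+\kappa E_0=\tau,\qquad\rho(\tau)=\int_p^{\zeta_\kappa(b)}\frac{t^2+\kappa}{Q(t)}\,dt.\tag{6.1}$$

The first equation has exactly one solution. Its left side is continuous in $\kappa$. For $\kappa\le0$ the endpoints are those of Theorem 1, so it is affine and increasing. For $\kappa>0$, using $\kappa/p=p-a$, it equals
$$\int_0^{\pi/2}\frac{p_0\mathsf k\sin^2\varphi+p-a}{\sqrt{1-\mathsf k^2\sin^2\varphi}}\,d\varphi,\qquad\mathsf k=\frac{p_0}p=\exp\Big(-\int_{a_0}^a\frac{dx}{\sqrt{x^2+4\kappa}}\Big).\tag{6.2}$$
Here $p_0$, $p$ and $\mathsf k$ increase strictly with $\kappa$, and $p\to\infty$. Note that $\rho(0)=\rho$.

**Theorem 2.** *Assume (H). If $N\to\infty$, $T\ge1$ and $\log T/\log N\to2\tau\in[0,\infty)$, then*
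$$R_q(N,T)=N^{-\rho(\tau)+o(1)}.$$

**Lemma 5.** *There are a continuous subharmonic function $U$ on $\mathbb C$ and a domain $\Omega\ni b$ such that:*

*(a) $U=0$ on $I$, and $U(b)=\rho(\tau)$;*

*(b) $U-x_+$ is bounded, and $U\le\tau+x_+$;*

*(c) $U$ is harmonic in $\Omega$, and $\partial\Omega\subset I\cup\{z\in i\mathbb R:U(z)=\tau\}$.*

*Proof.* Let $V_\kappa$ be as in Lemma 4. If $p_0=0$, then $\kappa\le0$, and (6.1) forces $\kappa=\tau=0$. Thus $V_\kappa$ is always continuous and nonnegative on $\overline{\mathbb H}$.

We use three elementary facts about a continuous function.

- If it is nonnegative, it satisfies the sub-mean inequality at its zeros.
- If it is harmonic on both sides of a vertical segment and $C^1$ up to the segment, it is subharmonic across the segment provided its $x$-derivative from the right is at least that from the left. This is Green's formula.
- If it is subharmonic off a finite set, it is subharmonic everywhere (Theorem A.2).

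*Case $\kappa\le0$.* Put $U=V_\kappa$ in $\mathbb H$ and $U=\tau$ elsewhere, and let $\Omega=\mathbb H\setminus I$. At $i\xi\ne0$, the right derivative is $(\xi^2-\kappa)/|Q(i\xi)|\ge0$ and the left derivative is zero. So $U$ is subharmonic. Properties (a)–(c) follow from Lemma 4, recalling that $\tau=0$ if $a_0\le0$.

*Case $\kappa>0$.* The map $z=\zeta-\kappa/\zeta$ sends $\mathbb H$ conformally onto $\mathbb C\setminus\Gamma$, where $\Gamma=\{i\xi:|\xi|\ge2\sqrt\kappa\}$. Its inverse on the real axis is $\zeta_\kappa$. The right and left half-planes correspond to $|\zeta|>\sqrt\kappa$ and $|\zeta|<\sqrt\kappa$, respectively.

Put $U(z)=V_\kappa(\zeta)$ off $\Gamma$ and $U=\tau$ on $\Gamma$, and let $\Omega=\mathbb C\setminus(\Gamma\cup I)$. Lemma 4 gives continuity, (a), (c) and the boundedness of $U-x_+$. Since $dz/d\zeta=(\zeta^2+\kappa)/\zeta^2$,
$$\partial_xU-i\partial_\xi U=\frac{\zeta^2}{Q(\zeta)}.\tag{6.3}$$

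At $\zeta=it$, the right side equals $\big((1+p_0^2/t^2)(1+p^2/t^2)\big)^{-1/2}$, which increases with $|t|$. A point of $\Gamma$ other than an endpoint is reached from the right with $|t|>\sqrt\kappa$, and from the left with $|t|<\sqrt\kappa$. The three facts above now show that $U$ is subharmonic.

In the open first quadrant, the right side of (6.3) is
$$(1-p_0^2/\zeta^2)^{-1/2}(1-p^2/\zeta^2)^{-1/2},$$
and each factor has argument in $(-\pi/2,0)$. Hence $\partial_\xi U>0$ on the segment from $0$ to $2i\sqrt\kappa$. By symmetry, $U\le\tau$ on all of $i\mathbb R$. Theorem A.2, applied to $U-x_+-\tau$ in each half-plane, completes (b). ∎

*Proof of Theorem 2.* Constants may now depend on $\tau$.

*Lower bound.* Let $\|v\|\le1$. By Lemmas 3 and 5, $\log|F_v|-LU$ is subharmonic and bounded above in $\Omega$. On $\partial\Omega$ it is at most
$$\max\Big\{0,\ \log\big(C\sqrt{(L+1)T}\big)-L\tau\Big\}=o(L).$$
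Theorem A.2 gives $M\le e^{L\rho(\tau)+o(L)}$, and Proposition 2 gives the lower bound.

*Upper bound.* Fix $\varepsilon\in(0,1/4)$ and put $\ell=(1-2\varepsilon)L$. In a small disc around $b$, write $U=\operatorname{Re}\psi$ with $\psi$ holomorphic and $\psi(b)=\rho(\tau)$. Let $\chi$ be a smooth cutoff supported in this disc and equal to $1$ near $b$.

Use Theorem A.4, with weight $2\ell U$, to solve
$$\bar\partial h=\frac{e^{\ell\psi}\,\bar\partial\chi}{z-b}.$$
The weighted norm of the right side does not depend on $\ell$. Thus $G=\chi e^{\ell\psi}-(z-b)h$ is entire and satisfies
$$G(b)=e^{\ell\rho(\tau)},\qquad\int_{\mathbb C}|G|^2e^{-2\ell U}(1+|z|^2)^{-3}\le C.$$
The mean value inequality gives, for $0<r\le1$,
$$|G(z)|\le Cr^{-1}(1+|z|)^3\exp\Big(\ell\max_{|z'-z|\le r}U(z')\Big).$$
First take $r=1/\ell$. Then take a fixed $r$ so small that $U\le\varepsilon$ within distance $r$ of $I$. We obtain
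$$|G(z)|\le CL(1+|z|)^3e^{\ell(\tau+x_+)}\ \text{ on }\mathbb C,\qquad|G|\le C_\varepsilon e^{\varepsilon L}\ \text{ on }I.$$
Replacing $G(z)$ by $\frac12\big(G(z)+\overline{G(\bar z)}\big)$, we may suppose that $G$ is real on $\mathbb R$.

Set
$$F(z)=e^{\varepsilon Lz}\,(z-b')\Big(\frac{e^z-1}z\Big)^5G(z).$$
Then
$$|F(z)|\le CLe^{\tau L}(1+|z|)^{-1}e^{\varepsilon Lx+(\ell+5)x_+}.$$
Apply Theorem A.3 to $F(z)$ and to $F(-z)$. It follows that $F=\mathcal Lf$, where $f$ is real, $\|f\|_2\le CLe^{\tau L}$, and $f$ is supported in $[\varepsilon L,\ \varepsilon L+\ell+5]$. For large $N$, this interval lies in $[\varepsilon L,L-1]$.

Apply Lemma 2 with $Y=\varepsilon L$ and $n>(\tau+1)/\varepsilon$. The discretization error tends to zero, and $|v|/\sqrt T\le e^{o(L)}$. Hence, for large $N$,
$$\|v\|+|F_v(b')|\le C_\varepsilon e^{3\varepsilon L},\qquad|F_v(b)|\ge c\,e^{(1-2\varepsilon)L\rho(\tau)}.$$
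Since $\varepsilon$ is arbitrary, Proposition 1 completes the proof. ∎

## 7. Examples

### 7.1. Values of the exponents

Table 1 lists three cases of Theorem 1. The first two are planar, like the model of Ref. 2. The third has the dimension used in its simulations.

**Table 1.** Rates for $s_0=0$ and $N\ge N_0(T)$.

| $d$ | $s$ | Parameter | Parametric rate | Minimax rate with $m$ unknown |
|---|---|---|---|---|
| 2 | $1/2$ | $\theta$ | $T^{-1/2}N^{-1}$ | $T^{-1/3}N^{-\sqrt3/2}$ |
| 2 | $1/4$ | $\beta$ | $T^{-1/2}N^{-1/2}$ | $T^{-1/3}N^{-\sqrt3/4}$ |
| 1 | $1/2$ | $\theta$ | $T^{-1/2}N^{-3/2}$ | $T^{-\arccos(1/3)/\pi}N^{-\sqrt2}$ |

In general, the unknown term has relative size $\lambda_N^{s-q}\asymp N^{-(b-a)}$ at the highest frequency, and the parametric exponent is $b+\tau$.

**Corollary 1.** *Assume (H), and let $\tau_*$ be the value of $E_2$ in Theorem 1.*

*(a) $b-a<\rho(\tau)<b+\tau$ for every $\tau\ge0$.*

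*(b) $\rho(\tau)=\rho+\omega\tau$ for $0\le\tau\le\tau_*$, and $\rho(\tau)<\rho+\omega\tau$ for $\tau>\tau_*$.*

*(c) As $\tau\to\infty$,*
$$\rho(\tau)\sim\frac{\tau}{\log\tau}\,\operatorname{arcosh}\frac{2b-a-a_0}{a-a_0}.$$

*Proof.* (a) We have $\rho(\tau)=\int_a^b\partial_xU\,dx$. If $\kappa>0$, the integrand exceeds $1$ by (6.3). If $\kappa\le0$, it equals $(x^2+\kappa)/Q(x)$, which exceeds $1$ because $\kappa\ge\kappa_0\ge-p_0^2$.

The function $\tau+x-U$ is nonnegative and harmonic in $\mathbb H\setminus I$, and is positive near $a$. It is therefore positive at $b$.

(b) The condition $\tau\le\tau_*$ means $\kappa\le0$, and then the equality follows from (6.1). If $\kappa>0$, consider $U-V-\tau W$, with $V,W$ from the proof of Theorem 1. It is bounded and harmonic in $\mathbb H\setminus I$. Its boundary values off the origin are nonpositive, and they are negative at $i\xi$ for $0<|\xi|<2\sqrt\kappa$. So it is negative at $b$.

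(c) Here $\eta=\sqrt\kappa\to\infty$. Uniformly on $[-2,2]$, we have $\zeta_\kappa\sim\eta$ and $(\zeta_\kappa^2)'\sim\eta$. By (6.3),
$$\rho(\tau)\sim\eta\int_a^b\frac{dx}{\sqrt{(x-a_0)(x-a)}}=\eta\operatorname{arcosh}\frac{2b-a-a_0}{a-a_0}.$$
Also $1-\mathsf k^2\sim(a-a_0)/\eta$. The integrals over $[0,\pi/2]$ of $1$ and of $\sin^2\varphi$ against $(1-\mathsf k^2\sin^2\varphi)^{-1/2}$ are both asymptotic to $\frac12\log\frac1{1-\mathsf k^2}$. Thus (6.2) gives $\tau\sim\eta\log\eta$, and so $\eta\sim\tau/\log\tau$. ∎

By (a), allowing the exponent in Ref. 2 to spread over an arbitrarily short interval around $1/2$ costs a power of $N$ in the estimation of $\theta$. By (b), some restriction relating $N$ to $T$ is necessary in Theorem 1(ii). By (c), no fixed power of $T$ can be gained along all polynomial sequences $T=N^{2\tau}$.

### 7.2. Flights that are not mixtures of stable flights

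The improvement over $N^{-(b-a)}$ uses the structure of the mixture. A bound on its size would not suffice.

**Proposition 3.** *In (3.3), replace $\int\lambda^r\,m(dr)$ by an unknown function $\phi(\lambda)=\int_0^\infty(1-e^{-\lambda t})\,\nu(dt)$, where $\nu\ge0$ and $\phi(\lambda)\le B\lambda^s$ for $\lambda\ge1$. If $T$ is bounded by a power of $N$, the minimax risk for $\theta$ is at least $N^{-2(1-s)/d-o(1)}$.*

*Proof.* Fix $\varepsilon>0$ and $n\ge1$, and put $h=\lambda_N^{-1-\varepsilon}$. Truncate the series $h\lambda=\sum_{j\ge1}(1-e^{-h\lambda})^j/j$ after $n$ terms. This gives coefficients $c_j$, depending only on $n$, such that
$$\Big|\lambda-\frac1h\sum_{j=1}^nc_j(1-e^{-jh\lambda})\Big|\le2\lambda(h\lambda)^n\qquad\text{when }h\lambda\le\tfrac12.$$
Let
$$\phi_\pm(\lambda)=\frac\delta h\sum_{j=1}^n(\pm c_j)_+(1-e^{-jh\lambda}).$$
Since $1-e^{-t}\le t^s$, both functions are admissible when $\delta$ is a small multiple of $h^{1-s}$, the multiple depending only on $n$ and $B$.

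Compare $(\theta_-+\delta,\phi_-)$ with $(\theta_-,\phi_+)$. By (4.4), $\mathrm{KL}\le CTN\lambda_N^{1-2n\varepsilon}$, which tends to zero if $n$ is large enough. Theorem A.1 bounds the risk below by a multiple of $\lambda_N^{-(1+\varepsilon)(1-s)}$, and $\varepsilon$ is arbitrary. ∎

## 8. Concluding remarks

Under (H), we have found how much accuracy remains in the niche model of Ref. 2 when its single Lévy exponent is accompanied by an unknown mixture of exponents. When $a_0\le0$, the exponent of $N$ obeys the rule $\rho^2=b^2-a^2$, where $b$ and $a$ are the parametric exponents of the target and of the highest-order nuisance term. The exponent of $T^{-1/2}$ is the harmonic measure $\omega$.

The lower bounds do not depend on diffuse mixtures. The observation law involves only $N$ integrals of $m$. By Carathéodory's theorem, each measure in Proposition 2 can therefore be replaced by one with the same mass and at most $N+1$ atoms.

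We have not quantified $N_0(T)$, determined the factor $N^{o(1)}$ in Theorem 2, or treated $d=1$ with $s\le1/4$. Our estimators use the interval $[s_0,s]$, and we do not address adaptation to it.

## Appendix A. Some useful results

**Theorem A.1 (Two-point bound).** *If two observation laws satisfy $\mathrm{KL}\le1/2$ and their parameters differ by $\delta$, every estimator has mean square error at least $\delta^2/8$ under one of them.*

Indeed, by Pinsker's inequality the two laws have a common part of mass at least $1/2$. The sum of the two squared errors is always at least $\delta^2/2$.

**Theorem A.2 (Ref. 17, Section 3.6).** *Let $h$ be subharmonic and bounded above in a plane domain whose boundary contains a segment. If $\limsup h\le0$ at all but finitely many finite boundary points, then $h\le0$. Also, a continuous function on $\mathbb C$ that is subharmonic off a finite set is subharmonic on $\mathbb C$.*

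**Theorem A.3 (Paley–Wiener; Ref. 18, Theorem 19.2).** *Let $F$ be holomorphic in $\mathbb H$, with $|F(z)|\le C(1+|z|)^{-1}e^{\ell x}$ for some real $\ell$. Then $F=\mathcal Lg$ in $\mathbb H$ for some $g\in L^2(\mathbb R)$ supported in $(-\infty,\ell]$. The boundary function $F(i\xi)$ is the Fourier–Plancherel transform $\int g(y)e^{i\xi y}\,dy$.*

**Theorem A.4 (Hörmander; Ref. 7, Theorem 4.4.2).** *Let $\varphi$ be subharmonic on $\mathbb C$ and let $\int|g|^2e^{-\varphi}<\infty$. Then $\bar\partial h=g$ has a solution with*
$$\int_{\mathbb C}|h|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_{\mathbb C}|g|^2e^{-\varphi}.$$
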